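\documentclass[letterpaper,journal,onecolumn,12pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Sign}{Sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sq}[1]{\left\lceil #1\right\rfloor^{1/2}}

\title{MIMO Super-Twisting Controller using an elimination-based design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The element-wise Super-Twisting controller is studied for MIMO plants of relative degree one, with an uncertain control matrix and perturbations that are Lipschitz when referred to the input. We give a stability test that consists of Gaussian elimination on the compact uncertainty set, with a convex hull taken before every step. If all pivots are positive, sufficiently large and separated proportional gains give global finite-time stability, however fast the matrix varies with time and state. Each integral gain only has to exceed the Lipschitz constant of its own channel. For convex sets, a negative pivot implies that every such tuning can be destabilized. The test is strictly more general than the M-matrix and positive definiteness conditions of earlier designs. It follows that a constant unknown matrix in an arbitrary interval family can be handled, with constant full-matrix gains, if and only if the family contains no singular matrix. The same condition suffices for matrices with a known modulus of continuity: globally for variation in time if a linear term is added, and semiglobally for variation in time and state.
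\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} Super-Twisting algorithm \cite{Lev93} brings an output of relative degree one and its derivative to zero in finite time, with a continuous control signal and in spite of Lipschitz perturbations. With one input its tuning is settled \cite{MO12,SH18}, and an uncertain, varying control coefficient of known sign can be tolerated \cite{CFM18}. With several inputs, the basic question is what knowledge of the control matrix replaces that sign.

Most MIMO designs use the unit-vector nonlinearity of \cite{NE14}, where the control matrix is known. A constant, symmetric and positive definite uncertain matrix is allowed in \cite{VNH16}, and \cite{KNH19} shows that a loss of symmetry can destabilize the loop. In \cite{MROF22} the matrix may depend on time and state, provided that its symmetric part is positive definite. Full gain matrices for constant polytopic uncertainty are designed in \cite{GNH24,GST25,House26}. These works give sufficient conditions.

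Garc\'{i}a-Mathey and Moreno \cite{GM22} apply the nonlinearities element-wise and couple the channels through gain matrices. Their passivity argument requires the uncertain factor of the control matrix to be constant, and they take it from an interval family whose boundary matrix is an M-matrix. They identify the constancy of this factor as their main restriction, and observe that their Lyapunov functions cannot remove it.

In this paper we remove that restriction for the same controller, and we find its exact limits for several types of uncertainty. The perturbation is assumed throughout to be Lipschitz when referred to the input, up to a term that vanishes with the state.
\begin{itemize}
\item We attach a sequence of \emph{pivots} to a compact set of matrices. If they are positive, all sufficiently large and separated proportional gains give global finite-time stability under arbitrary variation within the set. The condition on the integral gains is the weakest possible (Theorem~\ref{thm:main}).
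\item For convex sets and such gains, the pivot condition is also necessary, up to an arbitrarily small displacement of the set (Theorem~\ref{thm:converse}).
\item For a constant matrix in any interval family, the controller can be tuned if and only if no member of the family is singular. It therefore works whenever any controller does. With two inputs this holds for every compact convex family, even under arbitrary variation (Theorem~\ref{thm:exact}).
\end{itemize}

Ordering the channels according to the leading principal minors is a classical idea. It underlies the Fisher--Fuller theorem \cite{FF58}, Utkin's hierarchy of relay controls \cite{Utk92} and robust linear designs such as \cite{WB88}. In Utkin's argument the first channel slides exactly before the second one is examined. That argument fails here. A Super-Twisting loop cancels only Lipschitz signals, and the square-root term of another loop is not Lipschitz when its output crosses zero with nonzero speed. We use instead multiple time scales \cite{Hop69} and averaging of the fast dynamics \cite{Gai92}. It is known from linear switched systems that fast switching can invalidate the usual slow model \cite{ESD12,CHMS23}. The main step of our proof identifies the right slow model when the channels are eliminated one at a time. The matrix fact used for interval families is due to Rohn \cite{Roh89}, and the last item of Theorem~\ref{thm:exact} has a linear counterpart in \cite{LS12}.

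\subsection{Notation and preliminaries}

The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm, and $\co$ denotes the convex hull. We write $\sq{s}=|s|^{1/2}\sign(s)$. The set-valued sign is $\Sign$, with $\Sign(0)=[-1,1]$. Scalar functions act on vectors element-wise. A matrix $A$ is \emph{positive quasi-definite} if $A+A^T$ is positive definite. A set of square matrices is \emph{regular} if none of its members is singular. An \emph{interval family} is a set $\{G:\underline g_{ij}\le g_{ij}\le\overline g_{ij}\}$ with finite bounds.

For a square matrix with $a_{11}\neq0$, one step of Gaussian elimination gives the Schur complement
\[
\Sigma(A)=\left[a_{ij}-a_{i1}a_{1j}/a_{11}\right]_{i,j\ge2}.
\]
Let $\mathcal U\subset\R^{m\times m}$ be nonempty and compact. Its \emph{pivots} $p_1,p_2,\dots$ are defined by
\begin{equation}\label{eq:pivots}
\mathcal U_1=\co\mathcal U,\qquad p_i=\min_{A\in\mathcal U_i}a_{11},\qquad \mathcal U_{i+1}=\co\Sigma(\mathcal U_i),
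\end{equation}
where $a_{11}$ is always the upper left entry. The recursion stops when $p_i\le0$ or $i=m$. We say that $\mathcal U$ \emph{has positive pivots} if $p_1,\dots,p_m>0$. In that case there is a $\gamma\ge1$ such that $p_i\ge1/\gamma$ and $\|A\|\le\gamma$ for all $i$ and all $A\in\mathcal U_i$, and we call $\mathcal U$ \emph{$\gamma$-admissible}.

Three facts follow from the definition. First, the pivots of a single matrix are the ratios of its consecutive leading principal minors. Second, the leading $n\times n$ blocks of a $\gamma$-admissible set form a $\gamma$-admissible set, since taking leading blocks commutes with $\co$ and $\Sigma$. Third, a set with positive pivots has a compact neighborhood with positive pivots, since each step of \eqref{eq:pivots} is continuous in the Hausdorff distance.

\section{Problem formulation and proposed solution}

Consider the plant
\begin{equation}\label{eq:plant}
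\dot x=G(t,x)u+\delta(t,x),\qquad x,u\in\R^m,
\end{equation}
where the uncertain functions $G$ and $\delta$ are measurable in $t$ and continuous in $x$. The goal is to reach $x=0$ in finite time and remain there, using a continuous control signal.

\subsection{Control structure}

We use the control law
\begin{equation}\label{eq:control}
u=B(t,x)\left(-K\sq{x}-\beta K^2x+v\right),\qquad \dot v=-L\sign(x).
\end{equation}
The gains $K=\diag\{k_i\}$ and $L=\diag\{\ell_i\}$ are constant and positive, $\beta\ge0$, and $B$ is a known continuous matrix. For $\beta=0$ this is the discontinuous controller of \cite{GM22}, with proportional gain matrix $BK$. If moreover $B=I$, it consists of $m$ independent scalar Super-Twisting loops.

Put $\Upsilon=GB$ and $\phi(s)=\sq{s}+\beta s$. We assume throughout that
\begin{equation}\label{eq:pert}
\delta(t,x)=\Upsilon(t,x)d(t)+w(t,x),\qquad |\dot d_i|\le C_i,\qquad \|w(t,x)\|\le c\,\phi(\|x\|),
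\end{equation}
where $d$ is Lipschitz and $C_i,c\ge0$ are known. With $y=\phi(K^2x)$ and $z=v+d$, the closed loop is
\begin{equation}\label{eq:loop}
\dot x=-\Upsilon(t,x)(y-z)+w,\qquad \dot z\in-L\Sign(y)+\dot d .
\end{equation}
Its solutions are the locally absolutely continuous functions that satisfy \eqref{eq:loop} almost everywhere. All stability statements refer to the origin $(x,z)=0$ and to all solutions.

\begin{rem}\label{rem:pert}
On a motion with $x\equiv0$ the Lipschitz signal $v$ equals $-\Upsilon^{-1}(t,0)\delta(t,0)$, so a Lipschitz $d$ is indispensable. If $\Upsilon$ is constant and regular and $\delta(t)$ is Lipschitz, as in \cite{GM22}, then \eqref{eq:pert} holds with $d=\Upsilon^{-1}\delta$ and $w=0$. If $\Upsilon(t,x)$, its inverse and $\delta(t)$ are bounded and Lipschitz, it holds with $d=\Upsilon^{-1}(t,0)\delta$ and $w=(\Upsilon(t,0)-\Upsilon(t,x))d$. In neither case does $\dot d$ depend on $\dot x$, so no algebraic loop appears.
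\end{rem}

\subsection{Existence conditions for the controller}

The following assumption covers both fast and slow variation of $\Upsilon$.

\smallskip
\noindent\textbf{(A)} There are $\gamma\ge1$ and $\tau,\varrho\in(0,\infty]$ such that, for every $(t_0,x_0)$, the matrices $\Upsilon(t,x)$ with $|t-t_0|\le\tau$ and $\|x-x_0\|\le\varrho$ lie in a $\gamma$-admissible set. This set may depend on $(t_0,x_0)$ and need not be known.
\smallskip

In particular, if $\Upsilon$ varies in any manner within one compact set with positive pivots, then (A) holds with $\tau=\varrho=\infty$.

\begin{thm}\label{thm:main}
Assume \eqref{eq:pert} and (A), and choose any $\ell_i>C_i$. In each of the following cases there are $\kappa,\lambda\ge1$ such that all gains with
\begin{equation}\label{eq:gains}
k_m\ge\kappa,\qquad k_i\ge\lambda k_{i+1}\quad(i=1,\dots,m-1)
\end{equation}
render the origin of \eqref{eq:loop}:
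\begin{enumerate}
\item Globally finite-time stable, if $\tau=\varrho=\infty$ and $\beta\ge0$.
\item Globally finite-time stable, if $\varrho=\infty$ and $\beta>0$.
\item Finite-time stable, with any prescribed set $\{\|x\|,\|z\|\le R_0\}$ in its region of attraction, for arbitrary $\tau$, $\varrho$ and $\beta\ge0$.
\end{enumerate}
The numbers $\kappa$ and $\lambda$ depend only on $m,\gamma,\tau,\varrho,c,\beta,L$ and, in item 3), on $R_0$.
\end{thm}

The condition $\ell_i>C_i$ is necessary. If $\ell_i\le C_i$, take $w=0$, $\dot d_i=\ell_i$ and $\dot d_j=0$ for $j\ne i$. Then every point with $y_i=z_i>0$ and $y_j=z_j=0$ for $j\neq i$ is an equilibrium.

\begin{cor}\label{cor:minors}
Let $\Upsilon$ take values in a compact set of matrices whose leading principal minors are positive. Then item 1) of Theorem~\ref{thm:main} applies if $\Upsilon$ is constant, item 2) if $\Upsilon=\Upsilon(t)$ has a known modulus of continuity, and item 3) if $\Upsilon=\Upsilon(t,x)$ has a known modulus of continuity. In each case the same gains serve all such $\Upsilon$.
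\end{cor}

Under arbitrary variation, the convex hulls in \eqref{eq:pivots} describe a real mechanism of instability.

\begin{thm}\label{thm:converse}
Let $\mathcal U$ be compact and convex, with $p_1,\dots,p_{n-1}>0$ and $p_n<0$ for some $n\le m$. For every $L$ and $\beta\ge0$ there are $\kappa,\lambda$ with the following property. For all gains satisfying \eqref{eq:gains} there is a piecewise constant $\Upsilon(t)\in\mathcal U$ for which \eqref{eq:loop}, with $d=w=0$, has an unbounded solution.
\end{thm}

If $p_n=0$, subtracting any $\varepsilon>0$ from the $(n,n)$ entry of all members of $\mathcal U$ keeps the earlier pivots and gives $p_n=-\varepsilon$. Hence a compact convex set has positive pivots \emph{if and only if} the conclusion of item 1) of Theorem~\ref{thm:main} holds, with common $\kappa$ and $\lambda$, for all $\Upsilon$ with values in some neighborhood of that set.

The next theorem gives exact existence conditions. Its necessity parts do not assume \eqref{eq:gains}.

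\begin{thm}\label{thm:exact}
Let $G$ take values in a compact set $\mathcal G\subset\R^{m\times m}$.
\begin{enumerate}
\item Let $\mathcal G$ be an interval family. Constant $B,K,L$ such that \eqref{eq:control} with $\beta=0$ gives global finite-time stability for every constant $G\in\mathcal G$ exist if and only if $\mathcal G$ is regular. One can then take $B=G_0^{-1}$ for any $G_0\in\mathcal G$, and all three conclusions of Corollary~\ref{cor:minors} hold.
\item Let $m=2$ and let $\mathcal G$ be convex. Constant $B,K,L$ such that \eqref{eq:control} with $\beta=0$ gives global finite-time stability for every function $G(t,x)\in\mathcal G$ exist if and only if $\mathcal G$ is regular.
\item Let $B=I$, $\beta=0$, $G$ constant, and $\delta=\delta(t)$ Lipschitz with a known constant. Gains $K,L$ such that, for every $G\in\mathcal G$, every nonempty subset of the loops is globally finite-time stable when the other inputs are frozen exist if and only if all principal minors of all members of $\mathcal G$ are positive.
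\end{enumerate}
If $\mathcal G$ is not regular, no control law steers $x$ to zero for all constant $G\in\mathcal G$ and all initial states.
\end{thm}

\subsection{Gain design}

The design has three steps. One chooses $B$ so that (A) holds, then any $\ell_i>C_i$, and finally $K$ according to \eqref{eq:gains}. The proof gives explicit values of $\lambda$ and $\kappa$, namely \eqref{eq:lambda} and \eqref{eq:kappa} for item 1), but they are very conservative. Two familiar classes pass the first step.

\begin{lem}\label{lem:classes}
A compact set has positive pivots if all its members are positive quasi-definite. The same holds if there are $q_1,\dots,q_m>0$ such that all its members satisfy $a_{ii}q_i>\sum_{j\ne i}|a_{ij}|q_j$ for every $i$.
\end{lem}

The first class is the one considered in \cite{MROF22}. The family of \cite{GM22} is given by $\upsilon_{ii}\ge\underline\upsilon_{ii}>0$ and $|\upsilon_{ij}|\le\overline\upsilon_{ij}$. Its boundary matrix has diagonal entries $\underline\upsilon_{ii}$ and off-diagonal entries $-\overline\upsilon_{ij}$, and it is a nonsingular M-matrix exactly when the family belongs to the second class \cite[Ch.~6]{BP94}. For this class the gains need not be separated, and there is a simple tuning rule.

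\begin{prop}\label{prop:explicit}
Let $\beta=c=0$. Let $\Upsilon(t,x)$ be bounded and satisfy $\upsilon_{ii}q_i-\sum_{j\ne i}|\upsilon_{ij}|q_j\ge\mu_iq_i$ for all $i$ and $(t,x)$, with constants $q_i,\mu_i>0$. Then the origin of \eqref{eq:loop} is globally finite-time stable if
\[
\ell_i>C_i,\qquad k_i>2\sqrt{(\ell_i+C_i)/\mu_i},\qquad i=1,\dots,m .
\]
\end{prop}

\subsection{Discussion of the results}

The two terms of the controller have separate tasks. The proportional terms deal with the coupling and force $y$ close to $z$. Every large component of $z$ then has the sign of the corresponding component of $y$, so its own integrator reduces it. This is why neither the coupling nor the ordering of the channels enters the condition $\ell_i>C_i$. No channel has to slide before the others do.

The results have limits. Theorem~\ref{thm:converse} concerns widely separated gains in a fixed order, and it does not exclude other tunings. When only the pointwise minors are known and $\Upsilon$ depends on the state, our conclusion is semiglobal. Outside the cases of Theorem~\ref{thm:exact} we do not characterize the sets for which some choice of $B,K,L$ works.

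\section{Examples}

\emph{Uncalibrated camera.} In the visual servoing problem of \cite{KNH19,GM22}, $\Upsilon$ is the planar rotation by the calibration error. The M-matrix condition of \cite{GM22} requires a constant error below $45^\circ$. Rotations by less than $90^\circ$ are positive quasi-definite. By Lemma~\ref{lem:classes} and Theorem~\ref{thm:main}, the same controller can be tuned for any error bound below $90^\circ$, and the error may vary arbitrarily.

\emph{Strong cyclic coupling.} Consider the interval family
\[
G=\begin{bmatrix}1&a_1&0\\0&1&a_2\\a_3&0&1\end{bmatrix},\quad a_i\in[0,\bar a],\qquad
\Sigma(G)=\begin{bmatrix}1&a_2\\-a_1a_3&1\end{bmatrix}.
\]
Convex combinations of these Schur complements have unit diagonal and off-diagonal entries with nonpositive product. Thus $p_1=p_2=p_3=1$. For every $\bar a$, three independent scalar loops give global finite-time stability under arbitrary variation of the $a_i$. Yet for $a_1=a_2=a_3>2$ the matrix $G$ has eigenvalues with negative real part.

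For $\bar a\ge40$, no constant $P$ and $B$ make $PGB$ positive quasi-definite on the whole family. Suppose they did. A congruence reduces to $P=I$. After averaging over cyclic permutations and scaling, $B$ is circulant with second row $(b_2,1,b_1)$. The member $G=I$ gives $|b_1+b_2|<2$, so $x^TBx\le3$ on the Euclidean unit sphere. For $(a_1,a_2,a_3)=(\bar a,0,0)$,
\[
x^TGBx=x^TBx+\bar a\,x_1(b_2x_1+x_2+b_1x_3).
\]
The minimum of the last term on that sphere is $-\frac{\bar a}{2}\big(\sqrt{b_2^2+1+b_1^2}-b_2\big)$. The bracket is at least $\sqrt{10}-3$. This is immediate for $b_2\le3$, and follows from $|b_1|\ge b_2/3$ otherwise. Since $20(\sqrt{10}-3)>3$, we have a contradiction.

A family satisfying the M-matrix condition becomes positive quasi-definite after one diagonal scaling, because its boundary matrix does \cite[Ch.~6]{BP94}. So this example lies outside the classes of both \cite{MROF22} and \cite{GM22}, in all constant input and output coordinates.

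\emph{Minors do not suffice under fast variation.} Consider the segment
\[
\Upsilon_a=\begin{bmatrix}1&0&a\\0&1&2a\\2a&-2a&1\end{bmatrix},\quad |a|\le1,\qquad
\Sigma(\Upsilon_a)=\begin{bmatrix}1&2a\\-2a&1-2a^2\end{bmatrix}.
\]
The leading minors are $1$, $1$ and $1+2a^2$, so Corollary~\ref{cor:minors} applies. However, the mean of $\Sigma(\Upsilon_1)$ and $\Sigma(\Upsilon_{-1})$ is $\diag\{1,-1\}$. Hence $p_3<0$, and switching destabilizes all sufficiently large and separated gains, although the set is convex.

\section{Stability analysis}

We first study the proportional loops with a frozen integral state, eliminating one channel at a time. The integrators are added afterwards.

\subsection{Elimination of one channel}

After a normalization, the proportional loops will take the form
\begin{equation}\label{eq:fast}
\mathcal E\dot\xi=-A(t)e+r(t),\qquad e=\psi(\xi)-\zeta,\qquad \xi\in\R^n .
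\end{equation}
Here $\mathcal E=\diag\{\epsilon_i\}$ is positive, $\zeta$ is constant with $\|\zeta\|\le1$, and $\psi(s)=(1-\omega)\sq{s}+\omega s$ for some $\omega\in[0,1]$. The function $\psi$ is increasing. For every $\omega$ and every $N\ge1$,
\begin{equation}\label{eq:psi}
|\psi(s)-\psi(\tilde s)|\le2|s-\tilde s|^{1/2}\ \text{ if }|s-\tilde s|\le1,\qquad |s|\le N^2\ \text{ if }|\psi(s)|\le N .
\end{equation}
A prime on a vector denotes deletion of its first component.

\begin{lem}\label{lem:elim}
Let $n\ge2$, $\gamma,N\ge1$ and $\eta>0$. Let $\xi$ solve \eqref{eq:fast} on an interval $\mathcal I$ of length $h\ge2N^2\epsilon_1/\eta$, with $\|\psi(\xi)\|\le N$ and $\|r\|\le\eta$. Suppose that $A(t)$ lies in a compact convex set $\mathcal A$ on which $a_{11}\ge1/\gamma$ and $\|A\|\le\gamma$. Then there is $S\in\co\Sigma(\mathcal A)$ such that
\begin{equation}\label{eq:elim}
\Big\|\frac1h\int_{\mathcal I}(\mathcal E\dot\xi)'\,dt+S\bar e\Big\|\le5\gamma^3\eta
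\end{equation}
for every $\bar e\in\R^{n-1}$ with $\sup_{\mathcal I}\|e'-\bar e\|\le\eta$.
\end{lem}

\begin{proof}
We group the times according to the value of $\xi_1$. Partition $[-N^2,N^2]$ into finitely many intervals $J$, on each of which $\psi$ varies by at most $\eta$. Let $\mathcal I_J=\{t\in\mathcal I:\xi_1(t)\in J\}$, and discard the sets of measure zero. Let $A_J\in\mathcal A$ and $g_J$ be the means of $A$ and $\mathcal E\dot\xi$ over $\mathcal I_J$, and let $e_J$ be any value of $e_1$ on $\mathcal I_J$. Averaging \eqref{eq:fast} gives
\[
\Big\|g_J+A_J\begin{bmatrix}e_J\\ \bar e\end{bmatrix}\Big\|\le(\gamma+1)\eta\le2\gamma\eta .
\]
Eliminate $e_J$ by means of the first row. The multipliers have modulus at most $\gamma^2$, so
\begin{equation}\label{eq:cell}
\|g_J'+\Sigma(A_J)\bar e\|\le4\gamma^3\eta+\gamma^2|g_{J,1}| .
\end{equation}
Since $\xi_1$ is scalar, its net displacement inside $J$ is at most the length $|J|$, however often it returns to $J$. Indeed, with $\mathcal I=[t_1,t_2]$ and $\chi_J$ the indicator function of $J$,
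\[
|\mathcal I_J|\,|g_{J,1}|=\epsilon_1\Big|\int_{t_1}^{t_2}\chi_J(\xi_1)\dot\xi_1\,dt\Big|=\epsilon_1\Big|\int_{\xi_1(t_1)}^{\xi_1(t_2)}\chi_J(s)\,ds\Big|\le\epsilon_1|J| .
\]
Put $S=\sum_J(|\mathcal I_J|/h)\Sigma(A_J)$, and add the inequalities \eqref{eq:cell} with weights $|\mathcal I_J|/h$. The left side of \eqref{eq:elim} is at most $4\gamma^3\eta+2\gamma^2N^2\epsilon_1/h\le5\gamma^3\eta$.
\end{proof}

\subsection{The proportional loops}

Define the constants
\[
M=(2\gamma^2)^m,\quad N=M+2,\quad \bar\nu=\frac1{16M},\quad \nu=\frac{\bar\nu}{(5\gamma^3)^{m-1}},\quad H=\frac{12\gamma N^3}{\nu},\quad T_1=\frac{2N^2}{\nu},
\]
and let $T$ be the least integer with $T\ge mT_1$. Let $Q\ge1$ be a power of two. We take $Q=1$ except in Section~\ref{sub:converse}. Suppose that $n\le m$, $\epsilon_n=1$ and $\epsilon_{i+1}\ge\lambda^2\epsilon_i$, where
\begin{equation}\label{eq:lambda}
\lambda^2\ge4QH/\nu^2 .
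\end{equation}
For $1\le i<n$ let $h_i$ be the integer power of two in $[QT_1\epsilon_i,2QT_1\epsilon_i)$, and put $h_0=0$. By \eqref{eq:lambda}, $h_i\le1$, and $h_i/Q$ is an integer multiple of $h_{i-1}$ for $i\ge2$.

Consider a solution of \eqref{eq:fast} on $[0,t^*]$ with
\begin{equation}\label{eq:apriori}
\|\psi(\xi)\|\le N,\qquad\|r\|\le\nu,\qquad \|A\|\le\gamma .
\end{equation}
Then $|\dot\xi_j|\le3\gamma N/\epsilon_j$. For $j>i$, the component $\xi_j$ therefore changes by at most $QH/\lambda^2\le\nu^2/4$ during a time $h_i$. By \eqref{eq:psi},
\begin{equation}\label{eq:slow}
e_j\text{ varies by at most }\nu\text{ on intervals of length at most }h_i,\qquad j>i .
\end{equation}
An \emph{$i$-window} is an interval between consecutive multiples of $h_i$ that is contained in $[0,t^*]$. Put $\xi^1=\xi$. Let $\xi^{i+1}$ be the function that is affine on each $i$-window and equals $(\xi_{i+1},\dots,\xi_n)$ at its endpoints. Components keep their original indices, and $e^i_j=\psi(\xi^i_j)-\zeta_j$. On an $i$-window, both $\xi^i_j$ and $\xi^{i+1}_j$ take values in the range of $\xi_j$ over that window. In particular $|e^i_j-e_j|\le\nu$ wherever $e^i_j$ is defined.

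\begin{lem}\label{lem:fast}
Assume \eqref{eq:apriori} and $\|e(0)\|\le1$. Suppose that on every subinterval of $[0,t^*]$ of length at most $h_{n-1}$ the values of $A$ lie in a $\gamma$-admissible set. Then $\|e\|\le M$ on $[0,t^*]$. If $t^*=2T$, then also $\|e\|\le1/4$ on $[T,2T]$.
\end{lem}

\begin{proof}
\emph{Forward elimination.} We claim that, on the domain of $\xi^i$,
\begin{equation}\label{eq:levels}
\diag\{\epsilon_i,\dots,\epsilon_n\}\,\dot\xi^i=-A^i(t)e^i+r^i,\qquad\|r^i\|\le(5\gamma^3)^{i-1}\nu\le\bar\nu,
\end{equation}
where $\|A^i\|\le\gamma$ and the upper left entry of $A^i$ is at least $1/\gamma$. For $n=1$ this is the hypothesis. For $n>1$, cut $[0,t^*]$ at the multiples of $h_{n-1}$. On each piece fix a $\gamma$-admissible set $\mathcal U$ containing the values of $A$. Every window lies in one piece. We prove \eqref{eq:levels} with $A^i\in\mathcal U_i$ by induction, starting from $A^1=A$.

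On an $i$-window apply Lemma~\ref{lem:elim} to $\xi^i$, with $\mathcal A=\mathcal U_i$ and $\eta=(5\gamma^3)^{i-1}\nu$. The window is long enough, because $h_i\ge2N^2\epsilon_i/\nu$. By \eqref{eq:slow} we may take $\bar e=e^{i+1}(t)$ for any $t$ in the window. The mean in \eqref{eq:elim} equals $\diag\{\epsilon_{i+1},\dots,\epsilon_n\}\dot\xi^{i+1}$. This gives \eqref{eq:levels} for $i+1$, with $A^{i+1}=S\in\mathcal U_{i+1}$.

\emph{Boundedness.} Let $E_i=\sup_{[0,t^*]}\max_{i\le j\le n}|e_j|$ and $E_{n+1}=0$. The first row of \eqref{eq:levels} reads
\begin{equation}\label{eq:row}
\epsilon_i\dot\xi^i_i=-a(t)e^i_i+f(t),\qquad a\ge1/\gamma,\qquad|f|\le\gamma(E_{i+1}+2\bar\nu).
\end{equation}
Since $\psi$ is increasing, $|e^i_i|$ decreases while it exceeds $\gamma^2(E_{i+1}+2\bar\nu)$. We return from $e_i^i$ to $e_i$ by \eqref{eq:slow}, which also covers the part of $[0,t^*]$ after the last $(i-1)$-window. Thus
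\begin{equation}\label{eq:back}
\sup_{[0,t^*]}|e_i|\le\max\left\{|e_i(0)|,\ \gamma^2(E_{i+1}+2\bar\nu)\right\}+\nu .
\end{equation}
As $3\bar\nu\le1$, downward induction gives $E_i\le(2\gamma^2)^{n-i+1}\le M$.

\emph{Convergence.} If $t^*=2T$, the windows of each level cover $[0,2T]$. Define $\hat E_i$ as $E_i$, but with the supremum over $[(n-i+1)T_1,2T]$, and put $\hat E_{n+1}=0$. From time $(n-i)T_1$ on, \eqref{eq:row} holds with $\hat E_{i+1}$ in place of $E_{i+1}$. Outside the band $|e^i_i|\le\gamma^2(\hat E_{i+1}+3\bar\nu)$, the variable $\xi^i_i$ moves towards the band with speed at least $\gamma\bar\nu/\epsilon_i\ge\nu$. Since $|\xi^i_i|\le N^2$, it enters the band within time $T_1$ and stays there. Hence $\hat E_i\le\gamma^2(\hat E_{i+1}+4\bar\nu)$. By induction $\hat E_i\le4\bar\nu(2\gamma^2)^{n-i+1}$, so $\hat E_1\le4\bar\nu M=1/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

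Solutions exist for all future times, because the right side of \eqref{eq:loop} grows at most linearly. Put $\bar\ell=\max_i\ell_i$ and $\alpha=\min_i(\ell_i-C_i)$, so that $\|\dot z\|\le2\bar\ell$. Assume \eqref{eq:lambda} and
\begin{equation}\label{eq:kappa}
\kappa\ge\max\left\{1,\ 2cN/\nu,\ (8\gamma\bar\ell T/\nu)^{1/2}\right\}.
\end{equation}
We shall use that $\phi(\sigma^2s)\le\sigma\phi(s)$ for $s\ge0$ and $0\le\sigma\le1$. In particular $\|w\|\le c\|y\|/\kappa$.

\emph{Step 1: normalization.} Given $n\le m$, a time $t_0$ and a scale $R>0$, put
\begin{equation}\label{eq:scale}
X=\phi^{-1}(R),\quad \xi_i=\frac{k_i^2x_i}{X},\quad \psi(s)=\frac{\phi(Xs)}{R},\quad \epsilon_i=\frac{k_n^2}{k_i^2},\quad \vartheta=\frac{X}{k_n^2R},
\end{equation}
and measure time from $t_0$ in units of $\vartheta$. Then $\psi$ has the required form, $\psi(\xi_i)=y_i/R$, and $\epsilon_i\dot\xi_i$ is the original velocity $\dot x_i$ divided by $R$. So the first $n$ equations of \eqref{eq:loop} take the form \eqref{eq:fast}, where $A$ is the leading $n\times n$ block of $\Upsilon$. We specify $\zeta$ and $r$ below. Note that
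\begin{equation}\label{eq:XR}
X/R\le X^{1/2}\le R,\qquad \beta X\le R .
\end{equation}

While $\|y\|\le NR$ and $\|z\|\le2R$, we have $\|w\|\le\nu R/2$ and $\|\dot x\|\le3\gamma NR$. A normalized time $h_{n-1}$ then lasts at most $HX/(k_{n-1}^2R)$, and meanwhile $x$ moves by at most $HX/k_{n-1}^2$. By (A), the hypothesis on $A$ in Lemma~\ref{lem:fast} holds if $n=1$ or if
\begin{equation}\label{eq:window}
HX/k_{n-1}^2\le\min\{\varrho,\tau R\}.
\end{equation}
In item 1) this is always true. In item 2) it is true for every $R$ once $\kappa^2\ge H/(\beta\tau)$. In item 3), by \eqref{eq:XR} and $k_{n-1}\ge1$, it is true whenever
\begin{equation}\label{eq:window3}
X/k_{n-1}^2\le\min\{\varrho/H,(\tau/H)^2\}.
\end{equation}

\emph{Step 2: contraction.} Let $n=m$ and $V=\max\{\|y-z\|,\|z\|\}$. This is a positive definite and proper function of $(x,z)$. Fix a scale $R$, satisfying \eqref{eq:window} if $m>1$, and suppose that $V(t_0)\le R$. Take $\zeta=z(t_0)/R$, so that
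\[
r=\big[\Upsilon\,(z-z(t_0))+w\big]/R .
\]
On $[t_0,t_0+2T\vartheta]$ we have $\|z-z(t_0)\|\le4\bar\ell TR/\kappa^2\le\nu R/(2\gamma)$. Therefore $\|r\|\le\nu$ as long as $\|y\|\le NR$. Up to any such time, Lemma~\ref{lem:fast} gives $\|y\|\le(M+1)R<NR$. Thus $\|y\|$ cannot reach $NR$, and the lemma applies on the whole interval. It yields
\begin{equation}\label{eq:track}
V\le NR\ \text{ on }[t_0,t_0+2T\vartheta],\qquad \|y-z\|\le R/3\ \text{ on }[t_0+T\vartheta,t_0+2T\vartheta].
\end{equation}

Now suppose that $V(t_0)\le R/2$. Then $\|z\|\le R$ at time $t_0+T\vartheta$. Whenever $\|y-z\|\le R/3$ and $|z_i|>R/3$, the signs of $y_i$ and $z_i$ agree, and $|z_i|$ decreases at rate at least $\alpha$. Consequently \eqref{eq:track} can be applied again, with the same $R$, at the times $t_0+T\vartheta$, $t_0+2T\vartheta$, and so on. We obtain $\|y-z\|\le R/3$ and $\|z\|\le R$ for all $t\ge t_0+T\vartheta$. Since $\vartheta\le R/\kappa^2$,
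\begin{equation}\label{eq:contract}
V\le NR\ \text{ for }t\ge t_0,\qquad V\le R/3\ \text{ for }t\ge t_0+R\left(T/\kappa^2+1/\alpha\right).
\end{equation}
In items 1) and 2), start with $R=2V(t_0)$ and repeat \eqref{eq:contract} with the scales $(2/3)^jR$. This gives $V\le2NV(t_0)$ at all later times, and $V=0$ after a time $6V(t_0)(T/\kappa^2+1/\alpha)$. If $V(t_0)=0$, let $R\to0$ in \eqref{eq:contract}. Items 1) and 2) are proved.

In item 3), condition \eqref{eq:window3} passes from a scale to all smaller ones. The same argument therefore gives Lyapunov stability, and finite-time convergence from $V(t_0)\le R/2$ whenever $R$ satisfies \eqref{eq:window3} with $n=m$. For $m=1$ there is no restriction on $R$. For $m>1$ it remains to reach such a scale.

\emph{Step 3: the initial transient in item 3).} Define, independently of the gains,
\[
D_1=\max\{R_0,1\},\qquad \tilde D_n=(1+8\gamma NT)D_n,\qquad D_{n+1}=(4\gamma/\nu)^2\tilde D_n .
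\]
Enlarge $\lambda$ so that $16D_m/\lambda^2$ is at most the right side of \eqref{eq:window3}. Enlarge $\kappa$ so that $\kappa\ge8\bar\ell TD_m^{1/2}$ and $\kappa\ge4\gamma(R_0+m)/\nu$. We claim that for each $n=1,\dots,m$ there is a time at which
\begin{equation}\label{eq:stage}
\|x\|\le D_n,\qquad\|K^2x\|\le k_n^2D_n,\qquad\|z\|\le R_0+n .
\end{equation}
For $n=1$ this holds initially. Suppose that it holds for some $n<m$. Starting at that time, consider consecutive periods indexed by $j=0,1,\dots$. Period $j$ uses the normalization \eqref{eq:scale} with this $n$ and with $R=4^{-j}\phi(k_n^2D_n)$, and it has length $2T\vartheta$. We stop at the beginning of the first period with $X<k_{n+1}^2D_{n+1}$.

Convexity of $\phi^{-1}$ on $[0,\infty)$ gives $X\le4^{-j}k_n^2D_n$. So there are finitely many periods, and by \eqref{eq:XR} their total length is at most $4TD_n^{1/2}/k_n$. Hence $z$ changes by at most $1$. In each period $R\ge X^{1/2}\ge\kappa$, and therefore $\|z\|\le\nu R/(4\gamma)$. For $n>1$, \eqref{eq:window3} holds because $X/k_{n-1}^2\le D_n/\lambda^2$.

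We show by induction on $j$ that $|y_i|\le R$ for $i\le n$ at the beginning of period $j$, and that $\|y\|<NR$ throughout it. For $j=0$ the first statement follows from \eqref{eq:stage}. While $\|y\|\le NR$, the state $x$ moves by at most $6\gamma NTX/k_n^2$ in the period. Adding the earlier periods gives $\|x\|\le\tilde D_n$. For $i>n$ it follows that
\[
|y_i|\le\phi(k_{n+1}^2\tilde D_n)\le\frac{\nu}{4\gamma}\,\phi(k_{n+1}^2D_{n+1})\le\frac{\nu R}{4\gamma}.
\]
Take $\zeta=0$, and include in $r$ the contributions of $z$, $w$ and $y_{n+1},\dots,y_m$. Then $\|r\|\le\nu$, and Lemma~\ref{lem:fast} gives $|y_i|\le MR$ for $i\le n$. So $\|y\|$ cannot reach $NR$. At the end of the period the lemma gives $|y_i|\le R/4$ for $i\le n$, which completes the induction.

When we stop, $k_i^2|x_i|\le X<k_{n+1}^2D_{n+1}$ for $i\le n$, and $\|x\|\le\tilde D_n\le D_{n+1}$. This proves \eqref{eq:stage} for $n+1$.

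Finally, \eqref{eq:stage} with $n=m$ gives $V\le R/2$ for $R=4\phi(k_m^2D_m)$. For this scale $X\le16k_m^2D_m$, so \eqref{eq:window3} holds and Step 2 applies. \hfill$\square$

\begin{proof}[Proof of Corollary~\ref{cor:minors}]
Each matrix of the compact set has a compact neighborhood with positive pivots. Take a finite subcover by their interiors, and a Lebesgue number of it. This gives $\gamma$ and $\varepsilon>0$ such that every subset of diameter at most $\varepsilon$ lies in a $\gamma$-admissible set. Hence (A) holds with $\tau=\varrho=\infty$ in the first case, with $\varrho=\infty$ and some $\tau>0$ in the second, and with some $\tau,\varrho>0$ in the third. These numbers depend only on the set and on the modulus of continuity.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}}\label{sub:converse}

We realize each convex hull in \eqref{eq:pivots} by switching on its own time scale.

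\emph{Step 1: the switching signal.} Restricting every convex combination in \eqref{eq:pivots} to dyadic weights gives dense subsets of the $\mathcal U_i$. Hence there are a power of two $Q$ and finite sets $\mathcal F_i\subset\mathcal U_i$, $i\le n$, with two properties. The set $\mathcal F_n$ consists of one matrix $S$ with $s_{11}<0$. Each member of $\mathcal F_{i+1}$ is the arithmetic mean of $\Sigma(A_1),\dots,\Sigma(A_Q)$ for some $A_1,\dots,A_Q\in\mathcal F_i$.

Choose $\gamma\ge1$ such that $s_{11}\le-1/\gamma$, $p_i\ge1/\gamma$ for $i<n$, and $\|A\|\le\gamma$ on $\mathcal U_1,\dots,\mathcal U_n$. Take $\lambda$ satisfying \eqref{eq:lambda}, and require in addition
\begin{equation}\label{eq:extra}
2\left(3\gamma NT/\lambda^2\right)^{1/2}\le\frac{\nu}{8\gamma},\qquad \frac{\bar\ell T}{\kappa^2}\le\frac{\nu}{8\gamma}.
\end{equation}

In normalized time put $A^n\equiv S$, and define $A^{n-1},\dots,A^1$ recursively. Between consecutive multiples of $h_i$, the signal $A^{i+1}$ is a constant member of $\mathcal F_{i+1}$. Divide that interval into $Q$ equal parts, and let $A^i$ take on them the corresponding values $A_1,\dots,A_Q$. The recursion can continue because $h_i/Q$ is a multiple of $h_{i-1}$. We use $\Upsilon=A^1$, which takes values in $\mathcal U_1=\mathcal U$.

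Under \eqref{eq:apriori}, the equations \eqref{eq:levels} hold with the leading blocks of these particular matrices $A^i$. To see this, apply Lemma~\ref{lem:elim}, with $\mathcal A$ a single matrix, on each of the $Q$ parts of an $i$-window. These parts have length at least $T_1\epsilon_i$. Then average the $Q$ estimates \eqref{eq:elim}, all with $\bar e=e^{i+1}(t)$. Consequently \eqref{eq:back} holds for $i<n$.

\emph{Step 2: growth.} Put $b_i=(2\gamma^2)^{n-i}$. Suppose that at some time
\begin{equation}\label{eq:cone}
y_n=R,\qquad|y_i|\le b_iR\ \ (i<n),\qquad|y_i|\le\frac{\nu R}{8\gamma}\ \ (i>n),\qquad\|z\|\le\frac{\nu R}{8\gamma}.
\end{equation}
Normalize by \eqref{eq:scale} with $\zeta=0$, and apply the signal of Step 1. Follow any solution until $|y_n|=2R$, or $\|y\|=NR$, or the normalized time equals $T$.

Until then, by \eqref{eq:XR} and \eqref{eq:extra}, $z$ changes by at most $\nu R/(8\gamma)$. For $i>n$ we have $|\dot\xi_i|\le3\gamma N/\lambda^2$, so by \eqref{eq:psi} and \eqref{eq:extra} the same bound holds for the change of $y_i$. These quantities thus remain at most $\nu R/(4\gamma)$, and $\|r\|\le\nu$. Starting from $E_n\le2$, inequality \eqref{eq:back} gives successively
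\[
E_i\le b_i+2\gamma^2\bar\nu+\nu\le2b_i\le M,\qquad i=n-1,\dots,1 .
\]
So $\|y\|$ does not reach $NR$.

The last equation in \eqref{eq:levels} is $\dot\xi^n_n=|s_{11}|\psi(\xi^n_n)+r^n$, with $\xi^n_n(0)=1$ and $|r^n|\le\bar\nu\le1/(2\gamma)$. Hence $\xi^n_n$ increases at rate at least $1/(2\gamma)$, and $y_n$ stays positive by \eqref{eq:slow}. At time $T$ we would have $\xi_n=\xi^n_n>4$, and so $y_n>2R$. Therefore the solution stops at $y_n=2R$, and \eqref{eq:cone} then holds with $2R$ in place of $R$.

Repeating this step gives an unbounded solution. The stopping times do not accumulate, since \eqref{eq:loop} has no finite escape time. Thus $\Upsilon$ is piecewise constant. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:exact}}

If $G\in\mathcal G$ is singular, take $a\ne0$ with $a^TG=0$. For $\delta=0$ the quantity $a^Tx$ is constant under every input. This proves the last assertion, and the necessity in items 1) and 2).

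\emph{Item 1).} We use the row-exchange property of interval families, as in \cite{Roh89}. For $G\in\mathcal G$, let $G^{[i]}$ consist of the first $i$ rows of $G$ and the last $m-i$ rows of $G_0$. Then $G^{[i]}\in\mathcal G$. The matrix $G^{[i]}G_0^{-1}$ has the first $i$ rows of $GG_0^{-1}$ and the last $m-i$ rows of the identity. So the $i$th leading minor of $GG_0^{-1}$ equals $\det G^{[i]}/\det G_0$. It is positive, because $\mathcal G$ is connected and regular. Corollary~\ref{cor:minors} applies to $\mathcal GG_0^{-1}$.

\emph{Item 2).} The first rows of the members of $\mathcal G$ form a compact convex set that does not contain zero. By separation, some vector has positive product with all of them. Take it as the first column of $B$. Since $\det G$ has constant sign on $\mathcal G$, the second column can be chosen so that $\det(GB)>0$. On the convex set $\mathcal GB$ we have $a_{11}>0$ and $\Sigma(A)=\det A/a_{11}>0$. Both pivots are positive, and item 1) of Theorem~\ref{thm:main} applies.

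\emph{Item 3).} The control matrix of a subset of loops is a principal submatrix $A$ of $G$. The frozen inputs only add a constant to $\delta$. If all principal minors are positive, apply Remark~\ref{rem:pert} and Corollary~\ref{cor:minors} to each of the finitely many subsets. Choose first $L$, and then $\kappa$ and $\lambda$, large enough for all of them. Condition \eqref{eq:gains} passes to every subset, which proves sufficiency.

Conversely, suppose that a subset of loops is globally finite-time stable with zero perturbation. Then $\det A\neq0$, as above. We use the standard index argument. The inclusion
\[
(\dot x,\dot z)\in F(x,z)=\big(A(z-K\sq{x}),\,-L\Sign(x)\big)
\]
is upper semicontinuous, has compact convex values and is globally asymptotically stable. By \cite{CLS98} it has a smooth, positive definite and proper function $W$ with $\nabla W\cdot f<0$ for all $f\in F(x,z)$ and $(x,z)\ne0$. A gradient has index $1$ at an isolated critical point that is a minimum \cite{Ama82}. As the dimension is even, $-\nabla W$ has degree $1$ on the unit ball.

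Replace $\Sign(x)$ by $\tanh(x/\varepsilon)$ to obtain a continuous field $f_\varepsilon$. By compactness, $\nabla W\cdot f_\varepsilon<0$ on the unit sphere for small $\varepsilon>0$. So $f_\varepsilon$ also has degree $1$. The straight-line homotopy from $f_\varepsilon$ to the linear field $(A(z-x),-x)$ vanishes only at the origin. That linear field has determinant $\det A$, and hence $\det A>0$. \hfill$\square$

\subsection{Proofs of the design conditions}

\begin{proof}[Proof of Lemma~\ref{lem:classes}]
Both classes are convex, and their members have $a_{11}>0$. It suffices to show that $\Sigma$ preserves them. Given $x'\neq0$, choose $x_1$ so that $(Ax)_1=0$. Then $x'^T\Sigma(A)x'=x^TAx$, which settles the first class. For the second, write $\Sigma(A)=[s_{ij}]_{i,j\ge2}$. Since $\sum_{j\ge2}|a_{1j}|q_j<a_{11}q_1$, for $i\ge2$ we have
\[
s_{ii}q_i-\sum_{j\ne1,i}|s_{ij}|q_j\ge a_{ii}q_i-\sum_{j\ne1,i}|a_{ij}|q_j-|a_{i1}|q_1>0 .\qedhere
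\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:explicit}]
Choose $\sigma>1$ with $\mu_ik_i^2>2(1+\sigma)(\ell_i+C_i)$ for all $i$. Put $e=y-z$ and
\[
W=\max_i\ \max\{\sigma|e_i|,|z_i|\}/q_i .
\]
This function is positive definite, proper and continuous along solutions. At a time $t$ with $W>0$, its upper right Dini derivative $D^+W$ is the largest of those of the active terms.

If $|z_i|/q_i$ is active, then $|e_i|<|z_i|$. So $y_i$ has the sign of $z_i$ near $t$, and $D^+|z_i|\le-(\ell_i-C_i)$.

If $\sigma|e_i|/q_i$ is active, assume by symmetry that $e_i>0$. Then $|e_j|\le q_je_i/q_i$ for all $j$, and $|y_i|\le(1+\sigma)e_i$. The dominance condition and the boundedness of $\Upsilon$ give $\dot x_i\le-\mu_ie_i(t)+o(1)$ near $t$. Hence $D^+y_i\le-k_i^2\mu_ie_i/(2|y_i|)$, where the right side is $-\infty$ if $y_i=0$. Therefore
\[
D^+e_i\le-\frac{\mu_ik_i^2}{2(1+\sigma)}+\ell_i+C_i<0 .
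\]
Thus $D^+W$ is bounded above by a negative constant wherever $W>0$. So $W$ is nonincreasing and reaches zero in finite time.
\end{proof}

\end{document}
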